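# The query complexity of sampling from monotone densities in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to draw an exact sample from a coordinatewise monotone density on $[0,1]^d$ that is bounded by $e^L$ and known up to normalization. For all $d$ and $L$, the answer is
$$\Phi(d,L)=\Big(\frac{e^a}{1+a}\Big)^d,\qquad\text{where } a>0 \text{ solves } e^a-1-a=\frac Ld,$$
up to factors polynomial in $d$ and $\log L$. The lower bound applies to all randomized algorithms, even approximate ones that know the normalizing constant. The upper bound is attained by a Metropolis chain, which we analyze by mass transport. When $L$ is proportional to $d$, rejection from a guaranteed upper envelope is exponentially slower. As an application, we obtain the complexity of simulating a monotone rare event. We also give a single-letter formula for the optimal exponent on powers of any finite poset with a least element.

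## 1 Introduction

Monotonicity in each coordinate is a basic multivariate shape constraint, and it is often all that is known about a simulator. Let $p$ be a nonincreasing density on $[0,1]^d$ with $p(0)\le e^L$, and suppose that we can evaluate an unknown multiple of $p$. Rejection from the uniform distribution produces a sample after at most $e^L$ evaluations on average. How much of this cost does monotonicity remove?

Devroye (1997) gave several samplers for such densities. When $p$ is normalized, his envelope $\min\{e^L,1/\prod_i x_i\}$ costs $\sum_{j\le d}L^j/j!$ evaluations, which is still at least $e^L/2$ for $L\le d$. Chewi et al. (2021a) introduced a minimax theory of envelopes for unnormalized targets. They showed that monotone distributions on $[N]$ require $\Theta(\log N)$ queries, treated one class on a tree, and asked about graphs and continuous spaces, where Markov chains are the usual alternative.

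Sharp query bounds for sampling have since been obtained for log-concave or smooth targets in fixed dimension (Chewi et al., 2021b, 2023; Holzmüller and Bach, 2023). For smooth non-log-concave targets in growing dimension, the bounds of He and Zhang (2025) match up to a constant factor in the exponent. Work on the complexity of integrating monotone functions concerns additive error (Papageorgiou, 1993; Hinrichs et al., 2011), which is uninformative when the integral is tiny.

We show that the complexity of the monotone class is $\Phi(d,L)$, including the constant in the exponent, for every relation between $d$ and $L$. For example, when $L=d$, the two samplers above cost about $2.718^d$. Every sampler based on an envelope built from queries costs at least about $1.744^d$, and the true complexity is about $1.466^d$. To our knowledge, neither the upper nor the lower bound was known. The method extends to powers of finite posets, where the exponent is the value of an information-theoretic game.

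Our main application is to structural reliability, where one wants to estimate a small failure probability using few runs of a monotone simulator (Bousquet, 2012). We determine the minimax number of runs.

## 2 Background on sampling complexity

### 2.1 Queries up to normalization

An algorithm makes adaptive, randomized queries to the values of a nonnegative function $f$. The target has density $f/Z_f$ with respect to a known prior, where $Z_f$ is the integral of $f$.

**Definition 1.** The *sampling complexity* of a class is the infimum, over algorithms whose output has exactly the target law for every $f$ in the class, of the worst-case expected number of queries.

Unlike the definition of Chewi et al. (2021a), this one does not require the algorithm to construct an upper envelope. Running times count real arithmetic operations, exponentials, logarithms and uniform random variables. Parameters that depend only on the class are treated as given.

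### 2.2 Routing the target to a proposal

Rejection sampling needs a proposal $q$ with $p\le Aq$. We need this inequality only after the mass of $p$ has been moved along short paths that do not overload any point.

**Definition 2.** Let $p,q$ be distributions on the vertex set $\Omega$ of a finite graph. An *$(A,\ell)$-route from $p$ to $q$* is a random sequence $\xi_0,\dots,\xi_J$ with $J<\ell$ and $\xi_0\sim p$, in which consecutive vertices are equal or adjacent, and such that for all $j$ and $x$,
$$\Pr(J\ge j,\ \xi_j=x)\le A\,p(x),\qquad \Pr(J=j,\ \xi_j=x)\le A\,q(x).$$

The route may depend on $p$, and the algorithm never has to find it.

**Theorem 1.** *Suppose that we can query $g=Gp$, with $G$ unknown. Suppose also that we know:*

- *a graph on $\Omega$ with degrees at most $\Delta$, where $\Delta\ge1$, and a positive distribution $q$;*
- *numbers $A,\ell$ such that an $(A,\ell)$-route from $p$ to $q$ exists;*
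- *a number $W_0$ and an integer $K$ with $G\le W_0\le2^KG$.*

*Put $\Lambda=\log(2/\min q)$. Then Algorithm 1 returns an exact sample from $p$ using $O(A\Delta\ell^2(K+\Lambda)^3)$ expected queries. With a further factor $O(\varepsilon^{-2}\log(2/\varepsilon))$, one can estimate $G$ to relative error $\varepsilon\in(0,1)$ with probability at least $0.8$.*

The proof is in Appendix A. The algorithm uses a chain $P_W$ on $\operatorname{supp}g\cup\{\star\}$, where the extra state $\star$ has weight $W$. For adjacent $x,y$, its transitions are
$$P_W(x,y)=\frac{\min\{g(x),g(y)\}}{4\Delta\, g(x)},$$
and for every $x\in\operatorname{supp}g$,
$$P_W(x,\star)=\frac{\min\{g(x),Wq(x)\}}{4g(x)},\qquad P_W(\star,x)=\frac{\min\{g(x),Wq(x)\}}{4W}.$$
With the remaining probability the chain stays in place. Each step is a Metropolis step and takes at most one query.

> **Algorithm 1** (parameters $\delta,M,t_1$ are set in Appendix A).
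> 1. With probability $4\delta$, go to step 3.
> 2. For $W=W_0,W_0/2,\dots,2^{-K}W_0$, make $M$ independent runs of $P_W$, each of $t_1$ steps from $\star$. Return the first endpoint different from $\star$, if there is one.
> 3. Query all of $g$. Compute the sub-probability law $\hat p$ of the point returned by an execution of step 2. Return a sample from the distribution proportional to $p-(1-4\delta)\hat p$.

The extra state is due to Brockwell and Kadane (2005). Making an approximate sampler exact by a rare exhaustive computation follows Göbel et al. (2024). The passage from paths to a spectral gap is the method of Sinclair (1992). Our contribution is the construction of optimal routes and of matching hard instances.

## 3 Results for monotone distributions

Table 1 summarizes the results. The complexity bounds of this section are proved in Appendix C.

| Class | Complexity | Result |
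|---|---|---|
| monotone densities, all $d$ and $L$ | $\Phi(d,L)$, up to $(d\log L)^{O(1)}$ | Theorem 2 |
| monotone densities, $d$ fixed | $\Theta((L/\log L)^d)$ | Theorem 2 |
| monotone on the $d$-th power of a finite poset | $e^{\gamma d+o(d)}$ | Theorem 4 |
| monotone events in $d+1$ continuous variables | $\Phi(d,L)$, up to $(d\log L)^{O(1)}$ | Proposition 5 |

*Table 1: Sampling complexities.*

### 3.1 Monotone densities on the cube

**Definition 3.** The class $\mathcal M(d,L)$ consists of all $f:[0,1]^d\to[0,1]$ that are nonincreasing in each coordinate and satisfy $Z_f=\int f\ge e^{-L}$.

An unnormalized monotone density with $p(0)\le e^L$ takes this form after division by its value at $0$.

**Theorem 2.** *There are universal constants $c,C>0$ such that for all $d\ge1$ and $L\ge2$, the sampling complexity $Q(d,L)$ of $\mathcal M(d,L)$ satisfies*
$$c\,d^{-5/2}\,\Phi(d,L)-1\ \le\ Q(d,L)\ \le\ C\,d^{14}(\log L)^5\,\Phi(d,L).$$
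*Moreover:*

1. *The lower bound holds for samplers with total variation error $1/3$, even if $Z_f=e^{-L}$ is known.*
2. *The same two bounds hold for estimating $Z_f$ to relative error $1/3$ with probability $2/3$. Relative error $\varepsilon$ costs at most a further factor $O(\varepsilon^{-2}\log(2/\varepsilon))$.*
3. *The expected running time of the sampler is $\Phi(d,L)\operatorname{poly}(d,\log L)$.*
4. *For fixed $d$ and $L\to\infty$, $Q(d,L)=\Theta((L/\log L)^d)$.*

**Remark.** Write $s=L/d$. As $s\to0$, we have $\log\Phi=L\,(1-\sqrt{2s}+O(s))$, so monotonicity does not improve the exponent of naive rejection when $L=o(d)$. For each fixed $s>0$ it gives an exponential improvement. As $s\to\infty$, we have $\Phi^{1/d}\sim s/\log s$. Monotone distributions on the grid $[N]^d$ are covered by the upper bound with $s=\log N$.

We now replace each coordinate by its negative logarithm. Then $f$ is *nondecreasing* on $\mathbb R_+^d$, and the prior has density $e^{-|x|}$, where $|x|=\sum_i|x_i|$. We use the notation
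$$v=1+a,\qquad r=dv,\qquad \beta=e^{-a},\qquad B=L+\log d.$$
The equation defining $a$ gives
$$\beta(L+r)=d,\qquad \beta^d=e^{d-r},\qquad \Phi=(\beta v)^{-d}=\Big(1+\frac Lr\Big)^d=e^{r-d}\Big(\frac dr\Big)^d.\tag{1}$$

The last two expressions explain the theorem. The first compares the volume of a simplex of side $L+r$, where the proposal concentrates, with that of a simplex of side $r$. The second is the worst congestion caused by spreading the target until it is as diffuse as a simplex of side $r$. The choice of $r$ makes these costs equal.

For a mesh $b>0$ and an integer $m$ with $mb\ge B$, cut each axis into the intervals $[jb,(j+1)b)$ for $0\le j<m$, together with $[mb,\infty)$. Products of these intervals are called *cells*. On a bounded cell, let $F_{b,m}$ be the value of $f$ at the upper corner. On an unbounded cell, let it be $1$. This is a multivariate version of the geometric histograms of Birgé (1987) and Chewi et al. (2021a).

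> **Algorithm 2** (monotone densities).
> 1. Take $m=\lfloor\Phi^{1/d}\rfloor$ and $b=B/m$. Query the $m^d$ corners and set $W_0=4Z_{F_{b,m}}$.
> 2. Let $F=F_{1/d,\lceil dB\rceil}$, evaluated only on demand. Give each of its cells the weight $g=\int_{\rm cell}F(x)e^{-|x|}dx$ and the proposal probability $q=\int_{\rm cell}\beta^de^{-\beta|x|}dx$.
> 3. Draw a cell by Algorithm 1, using the nearest-neighbor graph on cells. Draw $X$ from the prior conditioned on that cell.
> 4. Return $X$ with probability $f(X)/F(X)$. Otherwise, go back to step 3.

An explicit envelope cannot replace the Markov chain. An *envelope construction* makes $n$ queries and outputs a function $F$, with the guarantee that $F\ge f$ for every $f$ in the class and every value of its random seed. Sampling by rejection then costs $n+Z_F/Z_f$ queries.

**Proposition 3.** *Fix $s>0$ and let $L=sd$. There is $f\in\mathcal M(d,L)$ on which every envelope construction satisfies*
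$$n+\frac{Z_F}{Z_f}\ \ge\ \frac{c_s}{\sqrt d}\Big(\frac{1+s}{\max\{1,a\}}\Big)^d,$$
*where $c_s>0$ depends only on $s$. The base is strictly larger than $\Phi^{1/d}$.*

### 3.2 Monotone on a power of a poset

We next allow each coordinate to be partially ordered. Let $\mathcal X$ be a finite poset with a least element, and let $\mu$ be a positive distribution on $\mathcal X$.

**Definition 4.** A *monotone distribution on $(\mathcal X,\mu)^d$* is a distribution proportional to $f\mu^{\otimes d}$, where $f\ge0$ is nonincreasing for the product order and is not identically zero.

For a finite-valued random variable $U$ and an $\mathcal X$-valued random variable $X$, put
$$D(X|U)=-H(X|U)-\mathbb E\log\mu(X).$$
This is the average relative entropy, with respect to $\mu$, of the law of $X$ given $U$. Define
$$\gamma=\sup_{U,X}\ \min_{Y\le X}\ \max\big\{I(U;Y),\ D(Y|U)-D(X|U)\big\},\tag{2}$$
where the minimum is over joint laws of $(U,X,Y)$ that extend the law of $(U,X)$ and have $Y\le X$ almost surely.

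**Theorem 4.** *The sampling complexity of monotone distributions on $(\mathcal X,\mu)^d$ is $e^{\gamma d+o(d)}$. The same exponent governs sampling with total variation error $1/3$, and estimating $Z_f$ to relative error $1/3$ with probability $2/3$.*

**Remark.** For uniform $\mu$, taking $Y$ to be either $X$ or the least element shows that $\gamma\le\frac12\log|\mathcal X|$. Thus, for every such poset, the complexity is at most $N^{1/2+o(1)}$ in the alphabet size $N=|\mathcal X|^d$.

## 4 Application to rare events

Let $X_1,\dots,X_{d+1}$ be independent real random variables with known laws. A simulator tells us whether a given input lies in a failure set $E$. We assume that $E$ is closed under decreasing any coordinate. Other directions of monotonicity are handled by changing signs. If $\Pr(E)\ge e^{-L}$, plain Monte Carlo needs on the order of $e^L$ runs in the worst case.

**Proposition 5.** *Let $d\ge1$ and $L\ge2$. With $O(d^{14}(\log L)^6\,\Phi(d,L))$ expected runs, one can sample exactly from the law of $X$ given $E$, and estimate $\Pr(E)$ to relative error $1/3$ with probability $2/3$. If the $X_i$ have no atoms, each task requires $c\,d^{-5/2}\Phi(d,L)-1$ runs in the worst case.*

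In particular, the answer is the same for Gaussian, uniform and heavy-tailed inputs. The proof is in Appendix B.

## 5 Conclusion and outlook

We found the query complexity of sampling from multivariate monotone densities, and showed that a Markov chain attains it in a regime where envelopes cannot. We have not optimized the polynomial factors, and they would have to be reduced for practical use.

The lower bounds in Theorems 2 and 4 hide most of the mass in a random set that contains any given point with small probability. For product orders, this obstruction determines the exponent. We do not know whether it does so for arbitrary posets.

## A Guarantee for sampling along a route

*Proof of Theorem 1.* The chain $P_W$ is reversible for the distribution $\pi$ with $\pi(x)=g(x)/(W+G)$ and $\pi(\star)=W/(W+G)$. It holds with probability at least $1/2$, so its eigenvalues are nonnegative.

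**Spectral gap.** Assume $W\ge G$, and let $h$ be a function with $h(\star)=0$. Cauchy–Schwarz along the route gives
$$h(\xi_0)^2\le\ell\Big[\sum_{j=1}^J(h(\xi_j)-h(\xi_{j-1}))^2+h(\xi_J)^2\Big].$$
At a given step, the route moves from $x$ to $y$ with probability at most $A\min\{p(x),p(y)\}$. It ends at $x$ at that step with probability at most $A\min\{p(x),q(x)\}$. Hence
$$\mathbb E_ph^2\le2A\ell^2\Big[\sum_{\text{edges }xy}\min\{p(x),p(y)\}(h(x)-h(y))^2+\sum_x\min\{p(x),q(x)\}h(x)^2\Big].$$
Multiply by $G/(W+G)$. The left side becomes $\mathbb E_\pi h^2\ge\operatorname{Var}_\pi h$. Since $G\le W$, the right side is at most $R:=8\Delta A\ell^2$ times the Dirichlet form of $P_W$. Thus the spectral gap is at least $1/R$.

**Pointwise convergence.** Still assuming $W\ge G$, set $\delta=e^{-4\Lambda}\le(2|\Omega|)^{-4}$ and $h_t=P_W^t(\star,\cdot)/\pi-1$. Reversibility gives $h_{t+1}=P_Wh_t$. Since $\|h_0\|_\infty\le1$, we have $\|h_t\|_\infty\le1$ and $\|h_t\|_{L^2(\pi)}\le e^{-t/R}$.

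If $x=\star$ or $g(x)\ge Wq(x)$, then $\pi(x)\ge e^{-\Lambda}$. On these states, $|h_t|\le\delta/2$ for all $t\ge t_0$, for some $t_0=O(R\Lambda)$. Every other state moves to $\star$ with probability $1/4$. Therefore, for $t\ge t_0$,
$$\|h_{t+1}\|_\infty\le\max\{\delta/2,\ \delta/8+\tfrac34\|h_t\|_\infty\}.$$
So we can choose $t_1=O(R\Lambda)$, independent of $W$, with $\|h_{t_1}\|_\infty\le\delta$.

**Exactness.** Choose $M=O(K+\Lambda)$ with $(3/4)^MM(K+1)2^K\le\delta$. The last value $W\ge G$ used in step 2 satisfies $W<2G$. At this value each run ends outside $\star$ with probability at least $(1-\delta)/3\ge1/4$. So step 2 gets past this value with probability at most $(3/4)^M$.

Conditionally on returning at a value $W\ge G$, the output law is at most $\frac{1+\delta}{1-\delta}p\le(1+3\delta)p$. For the later values, reversibility gives
$$P_W^{t_1}(\star,x)\le g(x)/W\le2^Kp(x).$$
These values therefore contribute at most $\delta p$ in total. It follows that $\hat p\le(1+4\delta)p$, and hence $(1-4\delta)\hat p\le p$.

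The total mass of $p-(1-4\delta)\hat p$ equals the probability of reaching step 3, so the output has law exactly $p$.

**Cost.** Step 2 uses at most $(K+1)Mt_1$ queries. Step 3 is reached with probability at most $5\delta$. It uses $|\Omega|$ queries and $O((K+1)Mt_1|\Omega|^2)$ operations, so its expected cost is within the same bound.

**Estimation.** Run step 2, and let $W$ be the value at which it stops. A run ends outside $\star$ with probability at most $G/W$. Summing a geometric series shows that $G\le W\le100MG$ with probability at least $1-\delta-1/50\ge0.9$.

In that case $\pi(\Omega)=G/(W+G)\in[1/(101M),1/2]$. By the pointwise bound and Chebyshev's inequality, $O(M\varepsilon^{-2})$ fresh runs of length $O(R(\Lambda+\log(1/\varepsilon)))$ estimate $\pi(\Omega)$ to relative error $\varepsilon/4$ with probability $0.9$. This determines $G=W\pi(\Omega)/(1-\pi(\Omega))$ to relative error $\varepsilon$. ∎

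## B Details for the rare-event application

*Proof of Proposition 5.* Pulling $E$ back by the quantile functions gives a down-set $E'$ of the unit cube in $\mathbb R^{d+1}$ with volume $\Pr(E)$. Let $\lambda(x)$ be the length of its fiber above $x\in(0,1)^d$.

Let $f(x)$ be the smallest number $2^{-j}$, with $1\le j\le\lceil L/\log2\rceil$, such that $(x,2^{-j})\notin E'$. If there is none, let $f(x)=1$. This function is nonincreasing, binary search evaluates it in $O(\log L)$ runs, and
$$\lambda\le f\le2\lambda+e^{-L}.$$
Hence $f\in\mathcal M(d,L)$, and $E'$ fills at least a third of the region under $f$. Sample uniformly from that region by Theorem 2, and reject points outside $E'$. To estimate $\Pr(E)$, multiply an estimate of $Z_f$ by the empirical acceptance rate, taking medians to boost the confidence.

Conversely, for $f\in\mathcal M(d,L)$, the set $\{(x,y):y<f(x)\}$ is a down-set of volume $Z_f$, and testing membership takes one query to $f$. If the $X_i$ have no atoms, their distribution functions map them monotonically to independent uniform variables. An algorithm for events therefore solves the corresponding problem for $f$, and Theorem 2 applies. ∎

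## C Proofs of the complexity bounds

We first record the indistinguishability argument shared by Theorems 2 and 4.

**Lemma 6.** *Fix a function $f_0$. Let $V$ be a random set with $\Pr(x\in V)\le\kappa$ for every $x$. Let $f,f'$ be random members of the class, both equal to $f_0$ outside $V$.*

*(i) If the target of $f$ always gives $V$ mass at least $0.95$, then sampling with total variation error $1/3$ requires at least $1/(20\kappa)-1$ expected queries.*

*(ii) If $Z_f=z$ and $Z_{f'}=z'$ are constants with $z>2z'$, then estimating the integral to relative error $1/3$ with probability $2/3$ requires at least $1/(150\kappa)$ expected queries.*

*Proof.* Suppose the algorithm uses at most $n$ expected queries on the class. Run it on $f_0$, allowing at most $10n$ queries. This reference run is independent of $V$. With the same seed, the runs on $f$ and $f'$ agree with it until a point of $V$ is queried.

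For (i), with probability at least $0.95-1/3-1/10\ge1/2$, the run on $f$ stops within $10n$ queries and outputs a point of $V$. In that case a query or the output of the reference run lies in $V$. Thus $(10n+1)\kappa\ge1/2$.

For (ii), the reference run outputs a value in each of the disjoint intervals $[2z/3,4z/3]$ and $[2z'/3,4z'/3]$ with probability at least $2/3-1/10-10n\kappa$. This number is therefore at most $1/2$. ∎

### C.1 Monotone densities: proof of Theorem 2

We work in the logarithmic coordinates of Section 3.1. Since $a\le e^a/2$, we have $e^a\le2(1+L/d)$, so $v=O(\log L)$. We also use the bound $k!\le e\sqrt k\,(k/e)^k$ for $k\ge1$.

#### C.1.1 Upper bound

**The envelopes.** The function $F_{b,m}$ is nondecreasing and lies between $f$ and $1$. On bounded cells it is at most $f(x+b\mathbf 1)$. The unbounded cells have prior mass at most $de^{-B}=e^{-L}\le Z_f$. Translating the integral gives
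$$Z_f\le Z_{F_{b,m}}\le(e^{db}+1)Z_f.\tag{3}$$

For the fine envelope $F$, this shows that $G:=Z_F\in[Z_f,4Z_f]$. So if step 3 of Algorithm 2 is exact, then its output is exact and it makes at most four trials on average.

Step 1 uses at most $\Phi$ queries. By (1), its mesh satisfies $b\le2B/(1+L/r)\le2(r+\log d)$. Thus (3) gives $G\le W_0\le2^KG$ with $K=O(d^2v)$.

Under the exponential law of rate $\beta$, each interval of the fine grid has probability at least $e^{-\beta(B+1)}\beta/(2d)$. Since $\beta L\le d$, we get $\Lambda=O(d^2v)$. The degrees are at most $2d$. It remains to find a route.

**Lemma 7.** *On the cells of $F$, there is an $(e\sqrt d\,\Phi,\ d\lceil dr\rceil+1)$-route from $g/G$ to $q$.*

*Proof.* Let $\rho(x)=F(x)e^{-|x|}/G$. This probability density satisfies
$$\rho(z)\ge e^{-|z-x|}\rho(x)\quad\text{for }z\ge x,\qquad\qquad \rho(x)\le e^{L-|x|}.\tag{4}$$
Let $O$ be the union of the interiors of the cells on which $\rho>0$. We move $\rho$ upward using the triangular map of Rosenblatt (1952) and Knothe (1957).

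*Step 1: the map.* Let $S_i(x)$ be the conditional distribution function under $\rho$ of the $i$-th coordinate given $x_1,\dots,x_{i-1}$, evaluated at $x_i$. Since $\rho$ is a multiple of $e^{-|x|}$ on each cell, $S:O\to(0,1)^d$ is smooth, and $\prod_i\partial_iS_i=\rho$.

The same construction applies to the uniform density, equal to $d!$, on the open simplex $\Sigma=\{y>0:|y|<1\}$. It gives a triangular diffeomorphism $S':\Sigma\to(0,1)^d$. Put $T=(S')^{-1}\circ S:O\to\Sigma$. Then $T_i$ depends only on $x_1,\dots,x_i$, it is nondecreasing in $x_i$, and
$$\prod_{i=1}^d\partial_iT_i(x)=w(x)^{-d},\qquad\text{where } w(x):=\Big(\frac{d!}{\rho(x)}\Big)^{1/d}.$$

For $\tau\in\mathbb R_+^d$, define $\Psi_\tau(x)=(x_i+\tau_iT_i(x))_{i\le d}$. This map is injective on $O$: if two points first differ in coordinate $i$, their images differ in that coordinate. Its derivative is triangular. By superadditivity of the geometric mean,
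$$\det\nabla\Psi_\tau(x)=\prod_i\big(1+\tau_i\partial_iT_i(x)\big)\ge\Big(1+\frac{\min_i\tau_i}{w(x)}\Big)^d.\tag{5}$$
For any measurable $O'\subseteq O$, the image of $\rho1_{O'}$ under $\Psi_\tau$ has density $\rho(x)/\det\nabla\Psi_\tau(x)$ at $\Psi_\tau(x)$ for $x\in O'$, and density zero elsewhere.

*Step 2: the paths.* Start from $\tau^0=0$. Obtain $\tau^1,\tau^2,\dots$ by adding $1/d$ to one coordinate at a time, in cyclic order. For $x\sim\rho$, let
$$z_j=\Psi_{\tau^j}(x),\qquad J=d\,\big\lceil d\,(r-w(x))_+\big\rceil,$$
and let $\xi_j$ be the cell containing $z_j$. Consecutive points differ in one coordinate, by less than $1/d$. Their cells are therefore equal or adjacent. Also $J\le d\lceil dr\rceil$ and $\xi_0\sim g/G$.

*Step 3: congestion along the paths.* Fix $j\ge1$ and a point $x$ with $J(x)\ge j$. Write $w=w(x)$ and $t=(\lceil j/d\rceil-1)/d$. All coordinates of $\tau^j$ lie in $[t,t+1/d]$, and $w+t\le r$. Since $T(x)\in\Sigma$, we have $z_j\ge x$ and $|z_j-x|\le t+1$. By (4) and (5),
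$$\frac{\rho(x)}{\rho(z_j)\det\nabla\Psi_{\tau^j}(x)}\le e^{t+1}\Big(\frac w{w+t}\Big)^d=e\,\frac{\varphi(w+t)}{\varphi(w)},\qquad\varphi(u):=e^uu^{-d}.$$
The function $\varphi$ is log-convex and has its minimum at $d$. Hence $\varphi(w+t)\le\max\{\varphi(w),\varphi(r)\}$, and by (1),
$$\frac{\varphi(w+t)}{\varphi(w)}\le\frac{\varphi(r)}{\varphi(d)}=\Phi.$$
So the law of $z_j$, restricted to the event $\{J\ge j\}$, has density at most $e\Phi\rho$. This also holds for $j=0$. Integrating over a cell gives the first inequality of Definition 2.

*Step 4: the endpoints.* If $J(x)=j$, all coordinates of $\tau^j$ are at least $(r-w)_+$, so the determinant in (5) is at least $(r/w)^d$. The law of $z_j$ restricted to $\{J=j\}$ therefore has density at most
$$\rho(x)\frac{w^d}{r^d}=\frac{d!}{r^d}\le e\sqrt d\;\Phi\,e^{-r}.$$
By Step 3 and (4), its density at $y$ is also at most $e\Phi e^{L-|y|}$. A minimum is at most a weighted geometric mean, so (1) gives
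$$\min\{e^{L-|y|},e^{-r}\}\le e^{\beta(L-|y|)-(1-\beta)r}=\beta^de^{-\beta|y|}.$$
Integrating over a cell gives the second inequality of Definition 2. ∎

We apply Theorem 1 with $A=e\sqrt d\,\Phi$, $\Delta=2d$, $\ell=O(d^3v)$ and $K+\Lambda=O(d^2v)$. It gives $O(d^{14}v^5\Phi)$ expected queries. Each Metropolis step takes $O(d)$ operations, which proves the bound on the running time.

To estimate $Z_f$, estimate $G$ by Theorem 1. Then estimate the acceptance probability $Z_f/G\ge1/4$ from $O(\varepsilon^{-2})$ trials, and multiply.

For fixed $d$, use rejection from $F_{b,m}$ directly, with $b=\frac12\log L$ and $m=\lceil B/b\rceil$. By (3), this costs at most
$$m^d+L^{d/2}+1=O((L/\log L)^d).$$
For fixed $d$ we have $a\sim\log L$, so $\Phi=\Theta((L/\log L)^d)$. Item 4 will therefore follow from the lower bound.

#### C.1.2 Lower bound

We construct instances in $\mathcal M(d,L+1)$, for $L\ge1$, that require $\Omega(d^{-5/2}\Phi(d,L))-1$ queries. This suffices, because
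$$\frac{\partial\log\Phi}{\partial L}=\frac{a}{(1+a)(e^a-1)}\le1,$$
and so $\Phi(d,L+1)\le e\,\Phi(d,L)$.

**The reference function.** Set $\sigma=5/(1-\beta)$ and
$$f_0(x)=\min\{1,e^{|x|-L-r-\sigma}\}.$$
From $\min\{1,e^y\}\le e^{(1-\beta)y}$ and (1), we get
$$Z_{f_0}\le e^{-(1-\beta)(L+r+\sigma)}\beta^{-d}=e^{-L-5}.$$

**The perturbations.** For $u\in\mathbb R_+^d$ with $|u|\le L$, let
$$f_u(x)=e^{|u|-L}1\{x\ge u\},\qquad V_u=\{x:f_u(x)>f_0(x)\}.$$
Then $f_u$ is nondecreasing, $f_u\le1$, and $Z_{f_u}=e^{-L}$. On $V_u$ we must have $f_0<1$. Hence
$$x\in V_u\quad\Longrightarrow\quad x\ge u\ \text{ and }\ |x-u|<r+\sigma.\tag{6}$$

Let $z\in\{e^{-L-1},e^{-L}\}$. By continuity, there is $\alpha\in[0,1]$ such that $f_{u,z}=\max\{f_0,\alpha f_u\}$ has integral exactly $z$. This function belongs to $\mathcal M(d,L+1)$ and equals $f_0$ outside $V_u$. Its target gives $V_u$ mass at least $1-e^{-4}>0.95$.

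**The random location.** Put $\theta=\beta v\in(0,1)$. Let $U$ have independent coordinates, each equal to $0$ with probability $\theta$ and otherwise exponential with rate $\beta$. This is the capacity-achieving input for the channel with additive exponential noise (Anantharam and Verdú, 1996). Since $1/v-\beta=(1-\theta)/v$, for $y\ge0$ we have
$$\mathbb E\big[1\{U_i\le y\}e^{-(y-U_i)/v}\big]=\theta e^{-y/v}+\theta\,(e^{-\beta y}-e^{-y/v})=\theta e^{-\beta y}.$$
Multiplying over the coordinates gives, for every $x$,
$$\mathbb E\big[1\{U\le x\}\,e^{\beta|x|-|x-U|/v}\big]=\theta^d=1/\Phi.\tag{7}$$

We condition on the event $\mathcal E=\{L-1/\beta\le|U|\le L\}$. Suppose $\mathcal E$ holds and $x\in V_U$. By (6), (1) and $0<1/v-\beta\le1-\beta$, the exponent in (7) satisfies
$$\beta|U|-(1/v-\beta)|x-U|\ \ge\ \beta L-1-(1/v-\beta)r-5\ =\ -6.$$
Consequently $\Pr(x\in V_U\mid\mathcal E)\le e^6/(\Phi\Pr(\mathcal E))$.

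**The probability of $\mathcal E$.** Put $\lambda=\beta L=d(1-\theta)$, so that $\mathcal E=\{\beta|U|\in[\lambda-1,\lambda]\}$. The number of nonzero coordinates of $U$ is binomial. It equals its mode $k=\lfloor(d+1)(1-\theta)\rfloor\le d$ with probability at least $1/(d+1)$. Moreover,
$$k-1+\frac1{d+1}\le\lambda<k+1.$$

If $k=0$, then $U=0$ satisfies $\mathcal E$. If $k\ge1$, then given $k$ nonzero coordinates, $\beta|U|$ has density $y^{k-1}e^{-y}/(k-1)!$. By the factorial bound, this density is at least $e^{-3}k^{-1/2}$ on $[k-1,k+1]$. That interval meets $[\lambda-1,\lambda]$ in length at least $1/(d+1)$. In both cases,
$$\Pr(\mathcal E)\ge e^{-3}(d+1)^{-5/2}.$$

Lemma 6 now applies with $\kappa=e^9(d+1)^{5/2}/\Phi$. For sampling we use only $z=e^{-L-1}$, so the normalizing constant is known. For estimation we use both values of $z$. ∎

### C.2 Upper envelopes: proof of Proposition 3

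Let $f=1\{|x|\ge t\}$, with $t$ chosen so that $Z_f=e^{-L}$. The Chernoff bound $Z_f\le e^{-(1-\beta)t}\beta^{-d}$ and (1) show that $t\le L+r=L+d+da$.

Call $y$ *covered* if $y\le x$ for some queried point $x$ with $f(x)=0$. If $y$ is not covered, then $\max\{f,1\{\cdot\ge y\}\}$ belongs to the class and agrees with all the answers. Hence $F(y)\ge1$.

The shell $\{y\in\mathbb R_+^d:L+d-1\le|y|\le L+d\}$ has volume at least
$$\big(1-e^{-1/(1+s)}\big)\frac{(L+d)^d}{d!}.$$
A point $y$ of the shell covered by $x$ has $x-y\ge0$ and $|x-y|\le da+1$. So each query covers volume at most $(da+1)^d/d!\le e^{1/a}(da)^d/d!$ of the shell.

Thus, for a suitable $c_s'>0$, either $n\ge c_s'((1+s)/a)^d$, or half of the shell is uncovered. In the second case,
$$\frac{Z_F}{Z_f}\ge c_s'\,e^{-d}\frac{(L+d)^d}{d!}\ge\frac{c_s'}{e\sqrt d}(1+s)^d.$$

It remains to compare the bases. Clearly $1+s>1+s/(1+a)=\Phi^{1/d}$. Since $1+s=e^a-a$, the inequality $(1+s)/a>e^a/(1+a)$ is equivalent to $e^a>a+a^2$. This holds because $e^a-a-a^2\ge1-a^2/2+a^3/6\ge1/3$. ∎

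### C.3 Powers of a poset: proof of Theorem 4

The *type* of a tuple of sequences of length $d$ is their joint empirical law. We use two standard facts for fixed alphabets (Csiszár and Körner, 2011, Chapter 2).

- There are polynomially many types.
- Given a joint type $(V,V')$ and a sequence of type $V$, the number of sequences completing it to that joint type lies between $e^{dH(V'|V)}/\operatorname{poly}(d)$ and $e^{dH(V'|V)}$.

Below, $\lesssim$ hides polynomial factors in $d$. The use of an auxiliary variable to summarize the preceding coordinates comes from multi-user information theory (Ahlswede et al., 1976).

#### C.3.1 Upper bound

We apply Theorem 1 to $g=f\mu^{\otimes d}$ on the Hamming graph. Take $W_0$ to be the value of $f$ at the least element. Let $q$ choose a type uniformly and then a uniform sequence of that type. Then $K,\Lambda,\Delta=O(d)$, and $q(y)\gtrsim e^{-dH(Y)}$ if $y$ has type $Y$.

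Fix $\eta>0$. It suffices to construct, for large $d$, a route with $\ell=d+1$ and $A\lesssim e^{(\gamma+2\eta)d}$.

**Predictors.** By compactness, there is a finite set $\mathcal U$ of positive distributions on $\mathcal X$ such that every distribution on $\mathcal X$ is at most $e^\eta u$ for some $u\in\mathcal U$. For each prefix $x_{<i}$, choose such a $u_i(x)$ for the conditional law $p(\cdot\mid x_{<i})$. The choice is arbitrary if the prefix has probability zero. If $(u(x),x)$ has type $(U,X)$, Gibbs' inequality gives
$$p(x)\le e^{\eta d}\prod_iu_i(x)(x_i)\le e^{\eta d-dH(X|U)}.\tag{8}$$

**Paths.** For each type $(U,X)$, take a minimizing $Y$ in (2). Round its joint counts down, and assign the remainder to $Y=X$. By uniform continuity, for large $d$ this gives a type $(U,X,Y)$ with $Y\le X$ for which both terms in (2) are at most $\gamma+\eta$.

List the $d$ triples that make up this type so that, in every initial segment, each kind of triple occurs its proportional number of times up to $O(1)$. One way is to sort them, giving the $k$-th copy of a triple of multiplicity $m$ the key $k/m$.

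Given $x$, assign the list to the coordinates uniformly at random, subject to matching $(u_i(x),x_i)$. Then, in the order of the list, replace each $x_i$ by the third entry of its triple. This defines $\xi_0=x\ge\xi_1\ge\dots\ge\xi_d$, and we set $J=d$.

The type $(U,X,Y_j)$ of $(u(x),x,\xi_j)$ depends only on $j$ and the type $(U,X)$. By symmetry, given $x$, the sequence $\xi_j$ is uniform among the sequences completing $(u(x),x)$ to this type. The type is within $O(1/d)$ of a mixture of the laws of $(U,X,X)$ and $(U,X,Y)$. Since relative entropy is convex and $\gamma\ge0$, for large $d$ we have
$$D(Y_j|U)-D(X|U)\le\gamma+2\eta.\tag{9}$$

**Congestion.** Fix $j$, the type $(U,X)$, and a sequence $y$ of type $Y_j$. Let $\nu$ be the conditional law of $X$ given $(U,Y_j)$, extended arbitrarily to pairs of probability zero. Because $u_i(x)$ depends only on $x_{<i}$, the product $\prod_i\nu(x_i\mid u_i(x),y_i)$ is a probability distribution in $x$. It equals $e^{-dH(X|U,Y_j)}$ whenever $(u(x),x,y)$ has type $(U,X,Y_j)$. So at most $e^{dH(X|U,Y_j)}$ sequences $x$ have this property. Summing over them,
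$$\sum_x\Pr(\xi_j=y\mid\xi_0=x)\lesssim e^{d[H(X|U,Y_j)-H(Y_j|U,X)]}=e^{d[H(X|U)-H(Y_j|U)]}.\tag{10}$$

For each such $x$, monotonicity gives
$$p(x)\le p(y)\,e^{d[\mathbb E\log\mu(X)-\mathbb E\log\mu(Y_j)]}.$$
By (9) and (10), this type contributes $\lesssim e^{(\gamma+2\eta)d}p(y)$ to $\Pr(\xi_j=y)$.

For $j=d$, we may instead combine (8) and (10). This bounds the contribution, up to a polynomial factor, by
$$e^{\eta d-dH(Y|U)}\lesssim e^{\eta d+dI(U;Y)}q(y)\le e^{(\gamma+2\eta)d}q(y).$$
Summing over the types $(U,X)$ verifies Definition 2.

#### C.3.2 Lower bound

Assume $\gamma>0$, and fix $0<2\eta<\gamma'<\gamma$. For fixed alphabets, the inner minimum in (2) is lower semicontinuous in the law of $(U,X)$, by compactness of the set of joint laws. So for all large $d$ there is a type $(U,X)$, over alphabets independent of $d$, for which this minimum is at least $\gamma'$.

Let $u$ be a uniform sequence of type $U$. Let $E_u$ be the down-set generated by all $x$ such that $(u,x)$ has type $(U,X)$. Counting these generators gives
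$$\mu^{\otimes d}(E_u)\gtrsim e^{-dD(X|U)}.$$
Set $\kappa=e^{-(\gamma'-2\eta)d}$ and $E_0=\{y:\Pr(y\in E_u)>\kappa\}$. The set $E_0$ is a nonempty down-set, invariant under permutations of the coordinates. We claim that its mass is negligible compared with that of $E_u$.

For any $y$, a union bound over joint types gives
$$\Pr(y\in E_u)\lesssim\max e^{-dI(U;Y)},$$
where the maximum is over types $(U,X,Y)$ with $Y\le X$ and with $Y$ equal in law to the type of $y$. If $y\in E_0$ and $d$ is large, one of these types has $I(U;Y)\le\gamma'-\eta$. By the choice of $(U,X)$, it must satisfy $D(Y|U)-D(X|U)\ge\gamma'$. Hence
$$\mathrm{KL}(\operatorname{law}(Y)\,\|\,\mu)=D(Y|U)-I(U;Y)\ge D(X|U)+\eta.$$
The sequences of type $Y$ have total mass at most $e^{-d\,\mathrm{KL}(\operatorname{law}(Y)\|\mu)}$. Summing over types proves the claim:
$$\mu^{\otimes d}(E_0)\lesssim e^{-\eta d}\,\mu^{\otimes d}(E_u).$$

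Finally, apply Lemma 6 with $f_0=f'=1_{E_0}$, $f=1_{E_0\cup E_u}$ and $V=E_u\setminus E_0$. By symmetry, $Z_f$ does not depend on $u$. Both sampling and estimation therefore require $\Omega(e^{(\gamma'-2\eta)d})$ queries. Letting $\gamma'\uparrow\gamma$ and $\eta\downarrow0$ completes the proof. ∎
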